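\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Critical Temperature of Gumbel-Softmax Gradients\\
in Deep Stochastic Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic binary networks are often trained with the Gumbel-Softmax
estimator, whose bias is controlled by a temperature $\tau$. Shekhovtsov (2021)
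showed that the variance for one unit grows as $1/\tau$ and argued that, with
$L$ layers, a non-negligible gradient is seen only with probability
$O(\tau^L)$. We determine how much the best network of width $n$ can improve on
these rates. For $\tau=4r/(n\log n)$ and polynomially bounded weights, the
largest possible probability of a non-negligible gradient is
$(1+o(1))^L\,\Pr(\mathrm{Gamma}(L,1)\le rL)$ as $n\to\infty$, uniformly in $L$.
Thus $4/(n\log n)$ is a sharp critical temperature. Below it the gradient
vanishes exponentially with depth in every network. Above it the gradient
explodes in suitable networks with orthogonal weights. We also prove that in
every network with bounded spectral norms, and for every loss, the second moment
of the estimator is at least $(1+c/(n\tau))^{L-1}$ times its squared mean. A
single sample can therefore be accurate only if $\tau\gg L/n$, and an example
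attains this limit. Both results have counterparts for the straight-through
variant, where the variance bound holds for arbitrary weights and has the sharp
constant $2/3$.
\end{abstract}

\section{Introduction}
Layers of Bernoulli units are used in generative models with discrete latent
states and in the stochastic relaxation of binary neural networks. Learning such
a stochastic binary network (SBN) requires an estimate of the gradient of its
expected loss. The Gumbel-Softmax (GS) estimator~\cite{jang,maddison} and its
straight-through variant (ST-GS)~\cite{jang} produce one from a single forward
and backward pass, by differentiating a sigmoid of temperature $\tau$ in place
of each step function. Since the bias of GS disappears as $\tau\to0$, one wants
to know how low the temperature can be set.

Shekhovtsov~\cite{S21} studied this question for one unit. He showed that the
bias of GS is $O(\tau)$, that the variances of GS and ST-GS are of order
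$1/\tau$, and that a cold estimate is nearly always close to zero. For $L$
layers he stated that a gradient of norm at least $\eps$ appears with
probability $O(\tau^L)$, and he advised against small temperatures. These are
asymptotics for a fixed network. In a wide layer, however, some unit is likely
to be close to its threshold, and well chosen weights might carry the gradient
along such units or average out their noise. The limits of this effect are the
subject of the present paper.

Later work has bounded the saturation of a relaxed unit~\cite{friede,gsq} and
has given upper bounds on the variance of sigmoid-smoothed programs with nested
conditionals~\cite{wagner}. Other papers replace the GS backward factor by a
better behaved one~\cite{paulus,reinmax,wangbui,hewu}. The closest results on
width and depth concern networks with \emph{random} weights. At infinite width,
steep activations make gradients explode~\cite{schoenholz,pennington}, and
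finite-width corrections to that transition are studied in~\cite{caesar}. Hanin
and Nica~\cite{haninnica} multiply random matrices interleaved with independent
Bernoulli$(p)$ masks and find fluctuations governed by $(3/p-1)L/n$. This
anticipates our scale $L/(n\tau)$. A loss of chaos at very sharp thresholds has
been reported for random spiking networks~\cite{engelken}. None of these results
constrains a network whose weights have been trained or designed. Our
impossibility results hold for each individual network, and we are not aware of
earlier bounds of this kind for GS.

\paragraph{Contribution}
We give two limits, each with a matching example (Table~\ref{tab}). First, we
find the largest probability with which a wide network can produce a
non-negligible gradient, up to a factor $1+o(1)$ per layer. This replaces the
rate $O(\tau^L)$ by an exact law and locates a phase transition at
$\tau=4/(n\log n)$. Second, we prove a lower bound on the relative variance that
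is exponential in the depth. It extends the single-unit variance asymptotics
of~\cite{S21} to all widths and depths, and it shows that the lowest useful
temperature is of order $L/n$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Temperature & Behavior of the estimate & Networks\\
\midrule
$\tau\le(4-\delta)/(n\log n)$ & vanishes exponentially in $L$
 & all (Corollary~\ref{cor:crit})\\
$(4+\delta)/(n\log n)\le\tau\le\tau_0$ & explodes exponentially in $L$
 & orthogonal (Proposition~\ref{prop:orth})\\
\midrule
$\tau\ll L/n$, \ $L\ge2$ & noise dominates the mean
 & all (Theorem~\ref{thm:var})\\
$L/n\ll\tau\ll L^{-1/2}$, \ $L^2\ll n$ & one sample is accurate
 & averaging (Proposition~\ref{prop:avg})\\
\bottomrule
\end{tabular}
\caption{The two thresholds for width $n$ and depth $L$. Here $\tau_0$ is a
small constant, and ``all'' is subject to the bounds on weights and loss in the
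respective statements.}
\label{tab}
\end{table}

\paragraph{Outline}
Section~\ref{sec:bg} defines the model and the estimators.
Section~\ref{sec:prob} treats the probability of observing a gradient and
Section~\ref{sec:var} treats the variance. Section~\ref{sec:concl} collects the
consequences and limitations. The proofs for Sections~\ref{sec:prob}
and~\ref{sec:var} are in Appendices~\ref{app:prob} and~\ref{app:var}.

\section{Background}\label{sec:bg}
Let $\sigma(t)=1/(1+e^{-t})$ and $\sigma_\tau(t)=\sigma(t/\tau)$. The standard
logistic density is $\sigma'$. Logarithms are natural, $\|\cdot\|$ is the
Euclidean or spectral norm, and $\one$ is the vector of ones.

A \emph{network} of width $n$ and depth $L$ consists of logits $\eta\in\Real^n$,
weights $W^l\in\Real^{n\times n}$ and biases $b^l\in\Real^n$ for $1\le l<L$, and
a loss $f\in C^1([0,1]^n)$. Narrower layers are included by padding with
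disconnected units. The forward pass is
\begin{equation}\label{forward}
a^1=\eta,\qquad u^l=a^l-z^l,\qquad x^l=\phi(u^l),\qquad a^{l+1}=W^lx^l+b^l,
\end{equation}
where all $z^l_i$ are independent standard logistic variables and $\phi$ acts on
each coordinate. The SBN itself has $\phi(u)=[\![u\ge0]\!]$, and the quantity to
be estimated is its gradient $g=\nabla_\eta\E[f(x^L)]$.

GS runs~\eqref{forward} with $\phi=\sigma_\tau$, whereas ST-GS keeps the step
function. Both return
\begin{equation}\label{estimator}
\hat g=D^1(W^1)^{\top}D^2\cdots(W^{L-1})^{\top}D^L\,\nabla f(x^L),
\end{equation}
where $D^l$ is diagonal with entries
$D^l_i=\sigma_\tau'(u^l_i)=\frac1\tau\sigma'(u^l_i/\tau)$. A statement about
$\hat g$ applies to both estimators unless one of them is named.

The factor $D^l_i$ is of order one or larger when
$|u^l_i|\lesssim\tau\log\frac1\tau$. The logarithm is missing from the rate
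in~\cite[Proposition~4]{S21}, because the proof there omits the factor $1/\tau$
of the derivative. The rate $O(\tau^L)$ therefore needs a correction already at
width one.

\begin{example}
Take $n=1$, $\eta=0$, $W^l=1$, $b^l=0$ and $f(x)=x$. If
$|u^l|\le\tau\log\frac1{4\tau}$, then $D^l\ge1$. Since $a^l\in[0,1]$, this event
has conditional probability of order $\tau\log\frac1\tau$ in every layer. Hence
$\Pr(\hat g\ge1)\ge(c\,\tau\log\frac1\tau)^L$ for small $\tau$ and an absolute
constant $c>0$.
\end{example}

\section{Probability of Observing a Gradient}\label{sec:prob}
A question about the size of $\hat g$ needs a normalization. For $\beta\ge0$,
let $\Net(n,L,\beta)$ be the set of networks with
\[
|W^l_{ji}|\le n^\beta\quad\text{and}\quad|\partial_if|\le n^{-1/2}
\qquad\text{for all }l,i,j.
\]
The logits and biases are arbitrary. For independent standard exponential
variables $\Ex_l$, put
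\[
P_L(r)=\Pr(\Ex_1+\dots+\Ex_L\le rL).
\]

\begin{theorem}\label{thm:prob}
Fix $r>0$, $\eps>0$ and $\beta\ge0$, and let $\tau=4r/(n\log n)$. Then
\[
\sup_{\Net(n,L,\beta)}\Pr\big(\|\hat g\|\ge\eps\big)=(1+o(1))^L\,P_L(r),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $L\ge1$.
\end{theorem}

The proof is given in Appendix~\ref{app:prob}. By Cram\'er's theorem,
$P_L(r)^{1/L}$ tends to $re^{1-r}$ for $r<1$ and to $1$ for $r\ge1$. So the
optimal factor per layer is
\[
re^{1-r}\quad\text{with}\quad r=\tfrac14\,\tau\,n\log n,
\]
until $r$ reaches $1$, where the exponential decay stops. The upper bound holds
in a stronger form, which covers all lower temperatures and exponentially small
thresholds.

\begin{proposition}\label{prop:upper}
Fix $r>0$, $\beta\ge0$ and $0<\delta\le\frac1{10}$. For all
$n\ge n_0(r,\beta,\delta)$, all $L$, all $\tau\le4r/(n\log n)$ and every network
in $\Net(n,L,\beta)$,
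\[
\Pr\big(\|\hat g\|\ge n^{-\delta L}\big)\le(1+16\delta)^L\,P_L(r).
\]
\end{proposition}

The answer can be understood as follows. In a layer with logits near zero, the
smallest $|u_i|$ is about $2\Ex/n$, so the largest factor $D_i$ is about
$n^{1-\Ex/(2r)}$. If the two such units in consecutive layers are joined by a
weight of size $n^{-1/2}$, each layer multiplies the gradient by
$n^{(1-\Ex/r)/2}$. The product is at least one when $\sum_l\Ex_l\le rL$.

It may seem that larger weights must do better, yet the law does not depend on
$\beta$. The reason is that $\sigma'(a)$ is both the density of a unit at its
threshold and the variance of its binary output. A unit with large weights on
many inputs that could be near their thresholds therefore receives much noise,
and is unlikely to be near its own threshold. An anticoncentration inequality
makes this precise (Lemma~\ref{lem:heavy}).

The extremal networks are familiar. The \emph{orthogonal network of gain
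$\kappa$} has
\begin{equation}\label{orth}
\eta=0,\qquad a^{l+1}=\kappa\,O^l\big(x^l-\tfrac12\one\big),\qquad
f(x)=n^{-1/2}\langle U,x\rangle,
\end{equation}
with independent Haar orthogonal matrices $O^l$ and an independent vector $U$
uniform in $[-1,1]^n$. For $\kappa\le1$ every realization lies in $\Net(n,L,0)$.
As $\kappa\to0$ these networks attain the bound of Theorem~\ref{thm:prob}. Above
the threshold their gradient is exponentially large.

\begin{proposition}\label{prop:orth}
Let $\kappa>0$ and $r>e^{\kappa^2/16}$. There are $c,\tau_0>0$ such that, for
all $L$ and all $n,\tau$ with $\tau\le\tau_0$ and $n\tau\log\frac1\tau\ge4r$,
the network~\eqref{orth} satisfies
\[
\Pr\big(\|\hat g\|\ge\tau^{-cL}\big)\ge1-e^{-cL}.
\]
The probability is over both the network and the noise.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:prob}. Together they identify
the critical temperature.

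\begin{corollary}\label{cor:crit}
Fix $\beta\ge0$ and a positive $r\ne1$. There are $c,\tau_0>0$ such that the
following holds for all large $n$ and all $L$.
\begin{enumerate}
\item[(a)] If $r<1$ and $\tau\le4r/(n\log n)$, then every network in
$\Net(n,L,\beta)$ has $\|\hat g\|\le n^{-cL}$ with probability at least
$1-e^{-cL}$.
\item[(b)] If $r>1$ and $4r/(n\log n)\le\tau\le\tau_0$, then some network in
$\Net(n,L,\beta)$ has $\|\hat g\|\ge\tau^{-cL}$ with probability at least
$1-e^{-cL}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), combine Proposition~\ref{prop:upper} for a small $\delta$ with the
Chernoff bound $P_L(r)\le(re^{1-r})^L$. For (b), the function
$\tau\log\frac1\tau$ increases on $(0,1/e)$, so $n\tau\log\frac1\tau\ge4r$ once
$\log n\ge4r$. Apply Proposition~\ref{prop:orth} with a small gain and fix a
realization of the network that does at least as well as the average.
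\end{proof}

\section{Variance in Deep Networks}\label{sec:var}
A gradient that is visible need not be informative. We now compare the noise of
the estimate with its mean, which requires no normalization of the loss. Fix a
direction $v\in\Real^n$ and let $Y=\langle v,\hat g\rangle$. This is the
estimated derivative with respect to a parameter $\theta$ with
$\partial\eta/\partial\theta=v$.

\begin{theorem}\label{thm:var}
There are absolute constants $c,C>0$ such that every network of width $n$ and
depth $L$ satisfies $\E[Y^2]\ge\Lambda\,(\E Y)^2$ for every $v$, where
\begin{enumerate}
\item[(a)] for ST-GS with $\tau\le c$ and arbitrary weights,
\[
\Lambda=\Big(1+\frac{2(1-C\tau)}{3n\tau}\Big)^{L};
\]
\item[(b)] for GS with $\tau\le1$ and $\|W^l\|\le\kappa$ for all $l$,
\[
\Lambda=\Big(1+\frac{c}{(1+\kappa)^4\,n\tau}\Big)^{L-1}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:var}. Part (a) uses that the factors
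$D^l_i$ of ST-GS are independent given the binary states. This fails for GS,
where later layers see the relaxed states and might compensate for the
fluctuations of $D^l$. We handle GS with a differential operator that
annihilates constants and fixes $\sigma_\tau'$, and so fixes the whole estimate.
An argument of Cram\'er--Rao type then applies.

The theorem limits the error with respect to the true gradient, whatever the
bias is.

\begin{corollary}\label{cor:mse}
Under the assumptions of Theorem~\ref{thm:var}, let $\bar g$ be the average of
$N$ independent estimates, multiplied by any deterministic scalar. Then
\[
\E\|\bar g-g\|^2\ge\frac{\Lambda-1}{\Lambda-1+N}\,\|g\|^2 .
\]
\end{corollary}
\begin{proof}
Let $m=\|\E\bar g\|$. Theorem~\ref{thm:var}, applied to each coordinate, bounds
the left side from below by $(m-\|g\|)^2+(\Lambda-1)m^2/N$. Minimize over $m$.
\end{proof}

If $g\ne0$, halving the squared error of the trivial estimate $0$ thus takes at
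least $\Lambda-1$ samples. The next result shows that the dependence on $n$,
$\tau$ and $L$ cannot be improved. It also shows that cold GS can be accurate in
a deep network whose true derivative is of order one.

\begin{proposition}\label{prop:avg}
Consider the averaging network with $\eta=0$,
$a^{l+1}=\frac\kappa n\one\one^\top(x^l-\frac12\one)$ and
$f(x)=\frac4n\sum_ix_i$. It has $\|W^l\|=\kappa$. Let $v=\one$.
\begin{enumerate}
\item[(a)] For every $n$, $L$ and $\tau\le\frac14$, and all sufficiently small
$\kappa>0$,
\[
0<\E[Y^2]\le\Big(1+\frac2{3n\tau}\Big)^L(\E Y)^2 .
\]
\item[(b)] For $\kappa=4$, the true derivative $\gamma=\langle v,g\rangle$
satisfies $1-\frac{L^2}{2n}\le\gamma\le1$, and
\[
\E(Y-\gamma)^2\le\Big(1+\frac2{3n\tau}\Big)^L-1+2L\tau^2+\frac{2L^2}{n}.
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:var} for the proof. By (a), the constant $2/3$ for ST-GS
is optimal. By (b), one sample is accurate whenever
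$L/n\ll\tau\ll L^{-1/2}$ and $L^2\ll n$. For instance, $n=L^3$ and $\tau=1/L$
give a mean squared error of $O(1/L)$.

The two differences between parts (a) and (b) of Theorem~\ref{thm:var} are
necessary. For GS the exponent must vanish at $L=1$, and some bound on the
weights is needed.

\begin{example}
Consider GS with $n=1$. Any smooth compactly supported function $H$ of $u^L$ is
an admissible loss, namely $f(x)=H(\tau\,\mathrm{logit}\,x)$. For $L=1$ we get
$Y=H'(u^1)$. Taking $H'=1$ on a long interval and $|H'|\le1$ elsewhere makes
$\E[Y^2]/(\E Y)^2$ arbitrarily close to $1$. To add a layer, extend the current
loss to a smooth compactly supported function $H$ on $\Real$, set
$a^{L+1}=\omega x^L$, and use the loss
$H(u^{L+1}/\omega)=H(x^L-z^{L+1}/\omega)$. As $\omega\to\infty$, the new
estimate converges boundedly to the old one. With unrestricted weights the ratio
is therefore arbitrarily close to $1$ at any depth.
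\end{example}

\section{Conclusion}\label{sec:concl}
We have determined how far width and the choice of weights can relieve the
low-temperature problems identified in~\cite{S21}.
\begin{itemize}
\item Vanishing gradients are unavoidable in deep networks precisely below
$\tau=4/(n\log n)$, and polynomially large weights do not move this threshold.
Above it, orthogonal networks of small gain have the opposite problem of
exploding gradients.
\item Variance is the stricter limit. A single sample can be accurate only for
$\tau\gg L/n$, and averaging networks reach this limit.
\end{itemize}
The results concern feed-forward networks without skip connections. They do not
apply to estimators that replace the factor $D^l$, such as plain
straight-through, Gumbel-Rao~\cite{paulus} or ReinMax~\cite{reinmax}.
Theorem~\ref{thm:prob} is asymptotic in the width and gives no useful numerical
constants for small networks. The optimal dependence on $\kappa$ in
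Theorem~\ref{thm:var}(b) remains open.

\newpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\noindent
Throughout, $\F_l$ is the $\sigma$-field generated by $z^1,\dots,z^l$, and $C$
is an absolute constant that may change from line to line. In a fixed network,
$a^l$ is determined by $\F_{l-1}$, and the $u^l_i$ are conditionally
independent. We use the elementary bounds
\begin{equation}\label{elem}
\tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|},\qquad
\tfrac14e^{-t^2/4}\le\sigma'(t)\le\tfrac14,\qquad
\sigma'(t+s)\le e^{|s|}\sigma'(t),
\end{equation}
and the integrals $\int\sigma'(t)^2\,dt=\frac16$ and
$\int t^2\sigma'(t)\,dt=\frac{\pi^2}3$.

\section{Probability of Observing a Gradient}\label{app:prob}
A change of variables in the Gamma integral, and the event that all $\Ex_l\le r$,
give respectively
\begin{equation}\label{gamma}
P_L(tr)\le t^LP_L(r)\quad(t\ge1),\qquad P_L(r)\ge(1-e^{-r})^L .
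\end{equation}

\begin{lemma}\label{lem:logistic}
Let $u=a-z$ with $z$ standard logistic. For $y\ge0$,
\[
\Pr(|u|\le y)\le\min\{y/2,\ 2\sigma'(a)\sinh y\},\qquad
\Pr(|u|>y)\le e^{-2\sigma'(a)y}.
\]
\end{lemma}
\begin{proof}
The density of $u$ is at most $\frac14$, and
\[
\Pr(|u|\le y)=\frac{\sinh y}{\cosh a+\cosh y},\qquad
2\sigma'(a)=\frac1{1+\cosh a}.
\]
This gives the first bound. The second follows by integrating
\[
-\frac{d}{dy}\log\Pr(|u|>y)
=\frac{\sinh y}{\cosh a+\cosh y}+\frac{e^{-y}}{\cosh a+e^{-y}}
\ge\frac{\cosh y}{\cosh a+\cosh y}\ge\frac1{1+\cosh a}.\qedhere
\]
\end{proof}

\subsection{The Upper Bound}
Let $\mathcal L(X,s)=\sup_y\Pr(y\le X\le y+s)$. The Kolmogorov--Rogozin
inequality~\cite{esseen} states that, for independent $X_k$ and $0<s\le1$,
\begin{equation}\label{KR}
\mathcal L\Big(\sum_kX_k,1\Big)\le
\frac Cs\Big(\sum_k\big(1-\mathcal L(X_k,s)\big)\Big)^{-1/2}.
\end{equation}

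\begin{lemma}\label{lem:heavy}
Let $\tau,h,w\in(0,1]$ and $l<L$. In every network,
\[
\Pr\big(\exists\,i,j:\ |W^l_{ji}|\ge w,\ |u^l_i|\le h,\ |u^{l+1}_j|\le h
\ \big|\ \F_{l-1}\big)\le C\,n^{3/2}h^2/w .
\]
\end{lemma}
\begin{proof}
Condition on $\F_{l-1}$ and fix $j$. Let $I=\{i:|W^l_{ji}|\ge w\}$ and
$V=\sum_{i\in I}\sigma'(a^l_i)\le n/4$. It suffices to show that
\begin{equation}\label{row}
\sum_{i\in I}\Pr\big(|u^l_i|\le h,\ |u^{l+1}_j|\le h\big)\le Ch^2\sqrt V/w .
\end{equation}
By Lemma~\ref{lem:logistic} and~\eqref{elem},
\begin{equation}\label{two}
\Pr(|u^l_i|\le h)\le3h\,\sigma'(a^l_i),\qquad
\Pr(|u^{l+1}_j|\le h\mid u^l)\le3h\exp(-|a^{l+1}_j|).
\end{equation}
If $V<\frac12$, the sum in~\eqref{row} is at most $9h^2V$, which is enough.
Suppose $V\ge\frac12$.

For $k\in I$ let $X_k=W^l_{jk}\phi(u^l_k)$. Each of the events $u^l_k\ge1$ and
$u^l_k\le-1$ has probability at least $\sigma'(a^l_k)/e$, by $\sigma\ge\sigma'$
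and~\eqref{elem}. The values of $\phi$ on these two events differ by at least
$\sigma(1)-\sigma(-1)>0.4$. Hence
$1-\mathcal L(X_k,0.4w)\ge\sigma'(a^l_k)/e$.

Now condition also on $u^l_i$, where $i\in I$. Then $a^{l+1}_j$ is
$\sum_{k\in I\setminus\{i\}}X_k$ plus an independent variable, and
$\sum_{k\in I\setminus\{i\}}\sigma'(a^l_k)\ge V/2$. By~\eqref{KR}, it falls in
any unit interval with probability at most $C/(w\sqrt V)$. Summing over unit
intervals gives $\E[\exp(-|a^{l+1}_j|)\mid u^l_i]\le C/(w\sqrt V)$. Together
with~\eqref{two}, this proves~\eqref{row}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\bar\tau=4r/(n\log n)$. Choose $R$ with $(1-e^{-R})^{-1}\le1+\delta$ and
put $R'=R+2r(2\beta+3)$. All asymptotic statements below are for $n\to\infty$,
and are uniform in the network, $L$, $l$ and $\tau\le\bar\tau$.

\emph{Step 1: a deterministic bound.} As a function of $\tau$, the quantity
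$\tau^{-1}e^{-|u|/\tau}$ increases until $\tau=|u|$, where it attains its
maximum $1/(e|u|)$. Therefore
\[
\sigma_\tau'(u)\le\bar\tau^{-1}e^{-|u|/\bar\tau}\max\{1,\bar\tau/|u|\}.
\]
Define
\[
m_l=\min_i|u^l_i|,\quad
Z_l=\min\{nm_l/2,R\},\quad
K_l=\max\{1,\bar\tau/m_l\},\quad
S_l=K_l\,\bar\tau^{-1}n^{-Z_l/(2r)} .
\]
Call a unit \emph{live} if $|u^l_i|\le2R'/n$. Every unit has $D^l_i\le S_l$, and
a unit that is not live has $D^l_i\le n^{-2\beta-3}S_l$.

For $l<L$, let $B_l=1$ if layer $l$ or layer $l+1$ has more than $\log n$ live
units, or if live units of these two layers are joined by a weight of magnitude
at least $w=n^{-1/2+\delta}$. Let $B_L=1$ if layer $L$ has more than $\log n$
live units. In all other cases let $B_l=0$.

Put $J_l=(D^{l+1})^{1/2}W^l(D^l)^{1/2}$, so that
$\|J_l\|^2\le\sum_{i,j}D^{l+1}_j(W^l_{ji})^2D^l_i$. This sum is always at most
$n^{2\beta+2}S_lS_{l+1}$. If $B_l=0$, we separate the pairs of live units from
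the remaining pairs and get the bound $(w^2\log^2n+n^{-1})S_lS_{l+1}$.
Similarly, $\|(D^L)^{1/2}\nabla f\|^2\le\frac1n\sum_iD^L_i$ is always at most
$S_L$, and it is at most $S_L(1+\log n)/n$ if $B_L=0$. For large $n$ we conclude
that
\[
\|J_l\|^2\le S_lS_{l+1}\,n^{-1+4\delta+(2\beta+3)B_l},\qquad
\|(D^L)^{1/2}\nabla f\|^2\le S_L\,n^{-1+4\delta+(2\beta+3)B_L}.
\]
We have $\hat g=(D^1)^{1/2}J_1^\top\cdots J_{L-1}^\top(D^L)^{1/2}\nabla f$ and
$\bar\tau^{-1}\le n^{1+\delta}$. Hence
\[
\frac{\log\|\hat g\|}{\log n}\le
\sum_{l=1}^L\Big(\frac12+3\delta-\frac{Z_l}{2r}+\Delta_l\Big),\qquad
\Delta_l=\Big(\beta+\frac32\Big)B_l+\frac{\log K_l}{\log n}.
\]
The event $\|\hat g\|\ge n^{-\delta L}$ thus implies
\begin{equation}\label{alt}
\sum_l\Delta_l>\delta L\qquad\text{or}\qquad\sum_lZ_l\le(1+10\delta)rL .
\end{equation}

\emph{Step 2: the first alternative.} The conditional expected number of live
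units in a layer is at most $R'$. Markov's inequality and Lemma~\ref{lem:heavy}
with $h=2R'/n$ give
\[
\Pr(B_l=1\mid\F_{l-1})\le2R'/\log n+CR'^2n^{-\delta}=o(1).
\]
Also $\Pr(K_l>y\mid\F_{l-1})\le n\bar\tau/(2y)$ for $y\ge1$, so
$\E[K_l^{1/2}\mid\F_{l-1}]\le1+n\bar\tau/2=1+o(1)$. By Cauchy--Schwarz, for any
fixed $\theta>0$ and large $n$ we have $\E[e^{\theta\Delta_l}\mid\F_{l-1}]\le2$.

The variable $\Delta_l$ depends only on the layers up to $l+1$. We can therefore
iterate this bound over odd $l$ and over even $l$ separately. Another use of
Cauchy--Schwarz gives $\E\exp(\frac\theta2\sum_l\Delta_l)\le2^L$. Choose
$\theta$ with $2e^{-\theta\delta/2}\le\delta(1-e^{-r})$. By Markov's inequality
and~\eqref{gamma}, the first alternative in~\eqref{alt} has probability at most
$\delta^LP_L(r)$.

\emph{Step 3: the second alternative.} For $0\le y<R$ and large $n$,
Lemma~\ref{lem:logistic} gives
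\[
\Pr(Z_l>y\mid\F_{l-1})\ge(1-y/n)^n\ge e^{-(1+\delta)y}.
\]
So, given the past, $(1+\delta)Z_l$ stochastically dominates a standard
exponential variable conditioned to be at most $R$. That law has density at most
$(1+\delta)e^{-y}$. The second alternative therefore has probability at most
\[
(1+\delta)^LP_L\big((1+\delta)(1+10\delta)r\big)
\le\big((1+\delta)^2(1+10\delta)\big)^LP_L(r).
\]
Finally, $(1+\delta)^2(1+10\delta)+\delta\le1+16\delta$ for
$\delta\le\frac1{10}$.
\end{proof}

\subsection{Orthogonal Networks}
Fix $\kappa,r>0$, and $\delta>0$ with $\rho:=e^{-\kappa^2/16}-2\delta>0$. Write
\[
\lambda=\log\frac1\tau,\qquad k=\lceil n\tau\rceil,\qquad
\mu=\frac1\rho\Big(\frac1r+\frac4\lambda\Big).
\]
In this subsection we assume $n\tau\lambda\ge4r$ and $\tau+1/n\le\delta$. For
small $\tau$, the first condition implies the second.

\begin{lemma}\label{lem:layer}
Consider one layer with fixed logits satisfying $\|a\|^2\le\kappa^2n/4$, and a
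fixed set $I$ of at least $(1-\delta)n$ units. There is a function $\bar\Ex$ of
the noise of this layer, distributed as the mean of $k$ independent standard
exponential variables, such that
\[
\Big(\frac1n\sum_{i\in I}D_i^2\Big)^{1/2}\ge
\frac14\exp\Big(\frac\lambda2(1-\mu\bar\Ex)\Big).
\]
If $k=1$, the sum may be replaced by its largest term.
\end{lemma}
\begin{proof}
By~\eqref{elem} and Jensen's inequality,
$\sum_{i\in I}\sigma'(a_i)\ge\frac n4(e^{-\kappa^2/16}-\delta)$. Split $I$ into
$k$ groups by adding each unit in turn to the group with the smallest total of
$\sigma'(a_i)$. The totals then differ by at most $\frac14$. Since
$k/n\le\delta$, each total is at least $n\rho/(4k)$.

Let $m_p$ be the minimum of $|u_i|$ over group $p$, and let $G_p(y)=\Pr(m_p>y)$.
The variables $\Ex_p=-\log G_p(m_p)$ are independent standard exponentials, and
Lemma~\ref{lem:logistic} gives $m_p\le2k\Ex_p/(n\rho)$. Let $\bar\Ex$ be their
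mean. We keep one term from each group and use~\eqref{elem} and the inequality
of arithmetic and geometric means:
\[
\frac1n\sum_{i\in I}D_i^2\ge\frac1{16n\tau^2}\sum_{p=1}^ke^{-2m_p/\tau}
\ge\frac{k}{16n\tau^2}\exp\Big(-\frac{4k}{n\tau\rho}\bar\Ex\Big).
\]
It remains to note that $k/(n\tau^2)\ge e^\lambda$ and
$4k/(n\tau)\le4+\lambda/r=\rho\mu\lambda$.
\end{proof}

We apply the lemma along the network~\eqref{orth}, in which
$\|a^l\|^2\le\kappa^2n/4$ always holds. Condition on $z^1$ and fix a unit $j$ of
the first layer. Let $v^1$ be the $j$th basis vector and
$v^l=D^lW^{l-1}v^{l-1}$. These vectors are nonzero, and
$\hat g_j=n^{-1/2}D^1_j\langle U,v^L\rangle$.

For $2\le l\le L$, reveal first $O^{l-1}$ and then $z^l$. The vector
$\xi=O^{l-1}v^{l-1}/\|v^{l-1}\|$ is uniform on the unit sphere and independent
of everything revealed earlier. Let $q_l$ be the $\lceil\delta n\rceil$th
smallest of the numbers $\sqrt n|\xi_i|$. As $n\ge3$, the density of
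$\sqrt n\,\xi_i$ is at most $\frac12$. Markov's inequality for the number of
small coordinates gives
\begin{equation}\label{small}
\Pr(q_l\le y)\le y/\delta .
\end{equation}
Lemma~\ref{lem:layer} with $I=\{i:\sqrt n|\xi_i|\ge q_l\}$ gives
\[
\frac{\|v^l\|}{\|v^{l-1}\|}=\kappa\|D^l\xi\|\ge
\frac{\kappa q_l}4\exp\Big(\frac\lambda2(1-\mu\bar\Ex_l)\Big).
\]
Each of $q_2,\bar\Ex_2,\dots,q_L,\bar\Ex_L$ has a conditional law that does not
depend on the past, so these variables are independent.

Finally let $q_{L+1}=|\langle U,v^L\rangle|/\|v^L\|$. Every hyperplane section
of a unit cube has volume at most $\sqrt2$~\cite{ball}. So the conditional
probability of $q_{L+1}\le y$, given everything except $U$, is at most
$\sqrt2y$, and $q_{L+1}$ also obeys~\eqref{small}. We have shown that
\begin{equation}\label{lower}
|\hat g_j|\ge\frac{D^1_j}{\sqrt n}\,X_j,\qquad
X_j=q_{L+1}\prod_{l=2}^L\frac{\kappa q_l}4
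\exp\Big(\frac\lambda2(1-\mu\bar\Ex_l)\Big).
\end{equation}
The variables in $X_j$ depend on $j$, but the bounds on their laws do not.

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The upper bound follows from Proposition~\ref{prop:upper}, because
$\eps\ge n^{-\delta L}$ for large $n$ and $\delta$ is arbitrary.

For the lower bound, fix small $\kappa,\delta>0$. For large $n$ the assumptions
of this subsection hold and $k=1$. Let $j$ maximize $D^1_j$. Bound
$D^1_j/\sqrt n$ by the last sentence of Lemma~\ref{lem:layer}, and call the
resulting exponential variable $\bar\Ex_1$. Consider the event that
$q_2,\dots,q_{L+1}\ge1/\lambda$ and $\sum_{l=1}^L\bar\Ex_l\le(1-\delta)L/\mu$.
On this event~\eqref{lower} gives, for large $n$,
\[
\|\hat g\|\ge\Big(\frac{\kappa}{4\lambda}\,e^{\delta\lambda/2}\Big)^L\ge\eps .
\]
By~\eqref{small} and~\eqref{gamma}, the event has probability at least
\[
\Big(1-\frac1{\delta\lambda}\Big)^LP_L\Big(\frac{1-\delta}\mu\Big)\ge
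\Big[\Big(1-\frac1{\delta\lambda}\Big)\frac{1-\delta}{\mu r}\Big]^LP_L(r).
\]
As $n\to\infty$ the bracket tends to $(1-\delta)\rho$, which is arbitrarily
close to $1$ for small $\kappa$ and $\delta$. Some realization of~\eqref{orth}
achieves at least the average probability, and it belongs to $\Net(n,L,\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Choose $\delta$ with $r\rho>1$. Then $\mu\le\mu_0<1$ for a constant $\mu_0$ and
all small $\tau$. Choose a small $\theta>0$ such that
\[
\chi:=\frac{e^{-\theta/2}}{1-\mu_0\theta/2}<1,
\]
and let $s=\theta/\lambda$. Put $G^2=\frac1n\sum_j(D^1_j)^2$ and
$p_j=(D^1_j)^2/(nG^2)$. The $p_j$ sum to one and depend only on $z^1$.
By~\eqref{lower} and the convexity of $y\mapsto y^{-s/2}$,
\[
\|\hat g\|^{-s}\le G^{-s}\sum_jp_jX_j^{-s}.
\]
By~\eqref{small}, each $q_l^{-s}$ has conditional expectation at most
$\delta^{-s}/(1-s)$, which tends to $1$ as $\tau\to0$. By Jensen's inequality,
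$\E\exp(\mu\theta\bar\Ex_l/2)\le(1-\mu_0\theta/2)^{-1}$. We first take the
expectation given $z^1$, and then bound $G$ by Lemma~\ref{lem:layer}. This gives
$\E\|\hat g\|^{-s}\le((1+o(1))\chi)^L$ as $\tau\to0$, uniformly in $n$ and $L$.
By Markov's inequality,
\[
\Pr\big(\|\hat g\|<\tau^{-cL}\big)\le\big((1+o(1))\,\chi\,e^{c\theta}\big)^L
\le e^{-cL}
\]
when $c$ and $\tau_0$ are small enough.
\end{proof}

\section{Variance in Deep Networks}\label{app:var}
Let $M_l=\E[Y\mid\F_l]$, so that $M_0=\E Y$ and $M_L=Y$.

\subsection{ST Gumbel-Softmax}
\begin{proof}[Proof of Theorem~\ref{thm:var}(a)]
Condition on $\F_{l-1}$. The later layers and the loss depend on $u^l$ only
through the binary vector $x^l$. By~\eqref{estimator}, we can therefore write
$M_l=\sum_ic_i(x^l)D^l_i$ for some functions $c_i$. Given $x^l$, the $D^l_i$ are
independent, with means $m_i$ and variances $s_i^2>0$. Put
$V=\sum_im_i^2/s_i^2$. Cauchy--Schwarz gives
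$(\sum_ic_im_i)^2\le V\sum_ic_i^2s_i^2$, that is,
\[
\E[M_l\mid x^l]^2\le\frac V{1+V}\,\E[M_l^2\mid x^l].
\]
Take square roots and average over $x^l$. By Cauchy--Schwarz and the concavity of
$V/(1+V)$,
\begin{equation}\label{step}
\E[M_l^2\mid\F_{l-1}]\ge\Big(1+\frac1{\E[V\mid\F_{l-1}]}\Big)M_{l-1}^2 .
\end{equation}

Now consider one unit with logit $a$. Its input $u$ has density between
$\sigma'(a)e^{-|u|}$ and $\sigma'(a)e^{|u|}$. For either sign, uniformly in $a$,
\begin{align*}
\E[D;\ \pm u>0]&\le\sigma'(a)\int_0^\infty\sigma'(t)e^{\tau t}\,dt
=\frac{\sigma'(a)}2(1+O(\tau)),\\
\E[D^2;\ \pm u>0]&\ge\frac{\sigma'(a)}\tau\int_0^\infty\sigma'(t)^2e^{-\tau t}\,dt
=\frac{\sigma'(a)}{12\tau}(1-O(\tau)).
\end{align*}
Let $p_\pm=\Pr(\pm u>0)$, and note that $p_\pm\ge p_+p_-=\sigma'(a)$. Given the
sign of $u$, the mean $m$ and the variance $s^2$ of $D$ satisfy
\[
\frac{m^2}{m^2+s^2}\le3\tau(1+O(\tau))\frac{\sigma'(a)}{p_\pm}.
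\]
The right side is $O(\tau)$, so a bound of the same form holds for $m^2/s^2$.
Averaging over the sign gives
$\E[m^2/s^2]\le6\tau\sigma'(a)(1+O(\tau))$. Hence
$\E[V\mid\F_{l-1}]\le\frac32n\tau(1+O(\tau))$. Take expectations in~\eqref{step}
and iterate over $l=1,\dots,L$.
\end{proof}

\subsection{Gumbel-Softmax}
\begin{proof}[Proof of Theorem~\ref{thm:var}(b)]
We use $u^1,\dots,u^L$ as coordinates. With $\zeta^l=u^l-a^l$ and
$p(\zeta)=\prod_i\sigma'(\zeta_i)$, their joint density is
$\pi=\prod_lp(\zeta^l)$. The variables $t^l_i=\tanh(\zeta^l_i/2)$ are
independent and uniform on $[-1,1]$. For each $l<L$, formula~\eqref{estimator}
shows that $Y$ is a linear form in $(\sigma_\tau'(u^l_i))_i$ whose coefficients
do not depend on $u^l$.

\emph{Step 1: an operator that fixes $Y$.} Fix $l<L$ and write
\[
\partial_i=\frac{\partial}{\partial u^l_i},\qquad
d_i=\sigma'(u^l_i/\tau),\qquad T_i=\tanh\frac{u^l_i}{2\tau}.
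\]
Direct differentiation gives $\tau\partial_iT_i=2d_i$,
$\tau\partial_id_i=-T_id_i$ and $\tau^2\partial_i^2d_i=\frac12(3T_i^2-1)d_i$.
Consider the following operator and its formal adjoint:
\[
A_l=\sum_i\big(-2\tau^2\partial_i^2-3\tau T_i\partial_i\big),\qquad
A_l^\dagger=\sum_i\big(-2\tau^2\partial_i^2+3\tau T_i\partial_i+6d_i\big).
\]
Then $A_ld_i=d_i$ for every $i$, and hence $A_lY=Y$. No boundary terms arise in
the integrations by parts below. Indeed, the logits are bounded, so $\pi$ and
its derivatives decay exponentially, and all other factors are bounded together
with their derivatives in $u^1,\dots,u^{L-1}$.

\emph{Step 2: the adjoint.} Only two factors of $\pi$ depend on $u^l$, namely
$p=p(\zeta^l)$ and $\ell=p(u^{l+1}-Wx^l-b^l)$, where $W=W^l$ and
$x^l=\sigma_\tau(u^l)$. Write $t'_j=t^{l+1}_j$ and define
\begin{align*}
Q_i&=\frac1\ell\frac{\partial\ell}{\partial x^l_i}=\sum_jW_{ji}t'_j,\\
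R_i&=\frac1\ell\frac{\partial^2\ell}{(\partial x^l_i)^2}
=\sum_{j\ne k}W_{ji}W_{ki}t'_jt'_k+\sum_jW_{ji}^2\,\frac{3(t'_j)^2-1}2 .
\end{align*}
The functions $t'_j$, $t'_jt'_k$ for $j<k$, and $(3(t'_j)^2-1)/2$ are centered
and mutually orthogonal, with second moments $\frac13$, $\frac19$ and $\frac15$.
So $Q_i$ and $R_i$ are centered, and for a fixed $y\in\Real^n$,
\begin{equation}\label{QR}
\E\Big(\sum_iy_iQ_i\Big)^2\le\kappa^2\|y\|^2,\qquad
\E\Big(\sum_iy_iR_i\Big)^2\le\|W\mathrm{diag}(y)W^\top\|_F^2\le\kappa^4\|y\|^2 .
\end{equation}

Let $\mathcal H_l$ be the space of polynomials in $t^l_1,\dots,t^l_n$ of degree
at most two in each variable. For $h\in\mathcal H_l$ put $h_i=\partial_i(hp)/p$
and $h_{ii}=\partial_i^2(hp)/p$. The chain rule gives
$\tau\partial_i\ell=d_iQ_i\ell$ and
$\tau^2\partial_i^2\ell=(d_i^2R_i-T_id_iQ_i)\ell$. Therefore
\[
A_l^\dagger(hp\ell)=(\mathcal T_lh)\,p\ell,\qquad
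\mathcal T_lh=\sum_i\big(\alpha_{0i}+\alpha_{1i}Q_i+\alpha_{2i}R_i\big),
\]
where
\[
\alpha_{0i}=6d_ih+3\tau T_ih_i-2\tau^2h_{ii},\qquad
\alpha_{1i}=d_i(5T_ih-4\tau h_i),\qquad
\alpha_{2i}=-2d_i^2h .
\]
For fixed $u^1,\dots,u^l$, the function $\mathcal T_lh$ belongs to
$\mathcal H_{l+1}$.

\emph{Step 3: two norm bounds.} In this step expectations are conditional on
$\F_{l-1}$. We claim that, with $K=C(1+\kappa)^4\ge1$,
\begin{equation}\label{norms}
\E(\mathcal T_lh)^2\le Kn\tau(1+n\tau)\,\E h^2,\qquad
\E(\mathcal T_l1)^2\le Kn\tau,\qquad \E[\mathcal T_l1]=0 .
\end{equation}
Let $H_i=|h|+|h_i|+|h_{ii}|$. We have
$h_i=\frac12(1-t_i^2)\,\partial h/\partial t_i-t_ih$, and $h_{ii}$ is obtained
by applying the same operation twice. Fix all variables except $t_i$ and $t_j$,
where $j=i$ is allowed. Then $h$ lies in a fixed space of dimension at most
nine. The equivalence of norms on this space gives
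$\sup_{t_i,t_j}H_i^2\le C\,\E_{t_i,t_j}h^2$. Averaging over the other variables
yields
\begin{equation}\label{cond}
\E[H_i^2\mid u^l_i,u^l_j]\le C\,\E h^2 .
\end{equation}
Since $\tau\le1$, each of $|\alpha_{0i}|$, $|\alpha_{1i}|$, $|\alpha_{2i}|$ is
at most $C(d_i+\tau)H_i$. The $d_i$ are independent, and
$\E d_i^2\le\E d_i\le\tau/4$. By~\eqref{cond} and the conditional
Cauchy--Schwarz inequality,
\[
\E\big[\alpha_{0i}^2+\alpha_{1i}^2+\alpha_{2i}^2\big]\le C\tau\,\E h^2,\qquad
\E|\alpha_{0i}\alpha_{0j}|\le C\tau^2\,\E h^2\quad(i\ne j).
\]
The $\alpha$'s are independent of $t'$, so~\eqref{QR} now gives the first claim
in~\eqref{norms}. If $h=1$, then $\alpha_{0i}$ depends only on $u^l_i$. It has
mean zero, because $\alpha_{0i}\sigma'(\zeta^l_i)$ is the derivative of a
function that vanishes at infinity. The cross terms
$\E[\alpha_{0i}\alpha_{0j}]$ then vanish, and the other two claims follow.

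\emph{Step 4: small $n\tau$.} Define $h^1=1$ and $h^{l+1}=\mathcal T_lh^l$,
treating $u^1,\dots,u^{l-1}$ as parameters. Then
$A_l^\dagger(h^l\pi)=h^{l+1}\pi$. Since $A_lY=Y$, integration by parts gives
$\E[h^{l+1}Y]=\E[h^lY]$, and so $\E[h^LY]=\E Y$. By~\eqref{norms} and
Cauchy--Schwarz,
\begin{equation}\label{cold}
(\E Y)^2\le\big(Kn\tau(1+n\tau)\big)^{L-1}\,\E[Y^2].
\end{equation}

\emph{Step 5: large $n\tau$.} The sequence $u^l$ is a Markov chain. Given
$\F_{l-1}$, the variable $M_{l+1}$ is therefore a linear form in $(d_i)_i$ with
coefficients that depend only on $u^{l+1}$. Thus $A_lM_{l+1}=M_{l+1}$, and
integration by parts gives
$\E[(\mathcal T_l1)M_{l+1}\mid\F_{l-1}]=M_{l-1}$. By~\eqref{norms},
$M_{l-1}^2\le Kn\tau\,\V[M_{l+1}\mid\F_{l-1}]$. Using this for $l=1,3,5,\dots$,
we obtain
\begin{equation}\label{warm}
\E[Y^2]\ge\Big(1+\frac1{Kn\tau}\Big)^{\lfloor L/2\rfloor}(\E Y)^2 .
\end{equation}

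To combine the two bounds, let $y=1/(2Kn\tau)$. If $y\ge2$, then $n\tau\le1$,
and~\eqref{cold} gives a factor of at least $y^{L-1}\ge(1+y/2)^{L-1}$. If $y<2$,
then $1+2y\ge(1+y/2)^2$, and~\eqref{warm} gives a factor of at least
$(1+y/2)^{L-1}$. In both cases
$\E[Y^2]\ge\big(1+\frac1{4Kn\tau}\big)^{L-1}(\E Y)^2$.
\end{proof}

\subsection{Averaging Networks}
\begin{proof}[Proof of Proposition~\ref{prop:avg}]
All units of a layer have the same logit, which we denote by the scalar $a^l$.
Formula~\eqref{estimator} becomes
\[
Y=\Big(\frac\kappa4\Big)^{L-1}\prod_{l=1}^L\Big(\frac4n\sum_iD^l_i\Big).
\]
The density of $u$ is at most $\frac14$, so for any logit we have
$\E D\le\frac14$ and $\E D^2\le\frac1{24\tau}$.

(a) As $\kappa\to0$ all logits tend to zero. By bounded convergence,
\[
\frac{\E[Y^2]}{(\E Y)^2}\longrightarrow
\Big(1+\frac1n\Big(\frac{\E D^2}{(\E D)^2}-1\Big)\Big)^L,
\]
where $D$ is the factor of a unit with logit zero. By~\eqref{elem},
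$\E D=\int\sigma'(t)\sigma'(\tau t)\,dt\ge\frac14(1-\tau^2)$. For
$\tau\le\frac14$ it follows that
\[
\frac{\E D^2}{(\E D)^2}-1\le\frac2{3\tau(1-\tau^2)^2}-1<\frac2{3\tau}.
\]
The last inequality is strict, which proves (a).

(b) Let $\kappa=4$. Given the past, each factor of $Y$ has second moment at most
$1+\frac{16}n\cdot\frac1{24\tau}$. Hence $\E[Y^2]\le(1+\frac2{3n\tau})^L$.

To estimate the mean, we allow the logits $\eta=\theta\one$. By symmetry within
each layer, $\E Y=4^L\,\E\prod_l\sigma_\tau'(u^l_1)$. In this integral we
exchange the roles of the two densities $\sigma_\tau'(u^l_1)$ and
$\sigma'(u^l_1-a^l)$. This gives
\[
\E Y=\E'\prod_{l=1}^L4\sigma'(u^l_1-a^l),
\]
where under $\E'$ each $u^l_1$ is drawn from $\sigma_\tau'$ independently of the
past, and all other units follow~\eqref{forward}.

The function $a\mapsto\E\phi(a-z)-\frac12$ is odd and $\frac14$-Lipschitz, and
$\E'\phi(u^l_1)=\frac12$. Under $\E'$, the logit
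$a^{l+1}=\frac4n\sum_i(x^l_i-\frac12)$ therefore has conditional mean at most
$|a^l|$ in absolute value and conditional variance at most $4/n$. Consequently
\[
\E'(u^l_1-a^l)^2\le\frac{\pi^2\tau^2}3+\theta^2+\frac{4(l-1)}n .
\]
Since $4\sigma'(t)\in[0,1]$ and $1-4\sigma'(t)\le t^2/4$, we obtain
\begin{equation}\label{mean}
\max\Big\{0,\ 1-L\tau^2-\frac{L\theta^2}4-\frac{L^2}{2n}\Big\}\le\E Y\le1 .
\end{equation}

For GS, $\E Y$ is the derivative in $\theta$ of the expected relaxed loss. That
loss converges to the expected loss of the SBN as $\tau\to0$, by bounded
convergence. Average~\eqref{mean} over $\theta\in[0,\theta_0]$, let $\tau\to0$,
and then let $\theta_0\to0$. This gives
$\max\{0,1-\frac{L^2}{2n}\}\le\gamma\le1$. For either estimator at $\theta=0$,
we conclude that
\[
\E(Y-\gamma)^2\le\E[Y^2]-1+2(1-\gamma\,\E Y)
\le\Big(1+\frac2{3n\tau}\Big)^L-1+2\Big(L\tau^2+\frac{L^2}n\Big).\qedhere
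\]
\end{proof}

\end{document}
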